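# A Unified Analysis of Biased Variance Reduction: Acceleration Between SAG and SAGA

Claude

*Autonomous unpublished manuscript*

**Abstract.** SAG and SAGA differ in one scalar, the weight $\theta$ given to newly computed gradients. How this weight should be chosen has been an open question. We answer it for smooth, strongly convex finite sums, by showing that the whole family is a single stochastic momentum method in disguise. For $n$ components, condition number $\kappa$ and batch size $b\le n/2$, the number of iterations per constant-factor error reduction is
$$O\Big(\frac nb+\kappa\Big[\frac1b+\frac{\theta b}{n}+\big(\tfrac32-\theta\big)_+^2\Big]\Big).$$
We prove a matching lower bound for all $\theta\ge 3/2$, and for all $\theta\geq 1$ once $n$ exceeds a fixed polynomial in $\kappa$. In the latter regime SAG ($\theta=1$) and SAGA ($\theta=n/b$) both need $\Omega(\kappa)$ iterations at every batch size. In contrast, $\theta=2$ with a suitable batch size needs only $O(\sqrt\kappa)$ whenever $n\ge\kappa$. No momentum term is added. The acceleration extends to compressed gradients, and to proximal steps with unknown sampling probabilities.

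## 1 Introduction

The stochastic average gradient (SAG) method [Le Roux et al., 2012; Schmidt et al., 2017] stores one gradient per example and moves along the mean of this table. Its direction is biased. Defazio et al. [2014] removed the bias by giving the newest gradient a larger weight. They called the result SAGA and described the difference as a trade-off between bias and variance. With one sample per iteration, both methods need $O(n+\kappa)$ iterations per constant-factor error reduction.

Morin and Giselsson [2022] and Driggs et al. [2022] treated the weight as a free parameter. Their general guarantees for intermediate weights are weaker than those for the endpoints. The step size can fall to order $1/(nL)$, and the linear rate of Driggs et al. requires $O(n\kappa)$ iterations. Morin and Giselsson left the true step size, and with it the best weight, open. Three questions arise. (i) How do the step size and the rate depend on the weight and the batch size? (ii) Can a biased method beat both SAG and SAGA on general convex losses? (iii) Is there one weight that is always a good choice?

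We answer them using the stochastic unified momentum (SUM) framework of Yan et al. [2018]. It joins heavy-ball, Nesterov's method and stochastic gradient descent through one parameter. Our results are as follows.

- Along every sample path, the SAG–SAGA family is SUM driven by the SAGA estimator. SAG is its heavy-ball member and SAGA its plain gradient member. The Nesterov member has $\theta=2-b/n$.
- One convergence theorem covers every weight between SAG and SAGA, every batch size, and unbiased compression. To our knowledge, it gives the first $\sqrt\kappa$ rate for this family.
- Lower bounds show that $\theta=2$ is optimal up to a universal constant, for all $n$, $\kappa$ and $b\le n/2$. For large $n$, no fixed weight below $3/2$ accelerates.
- The weight $\theta=2$ remains accelerated with a nonsmooth regularizer and unequal sampling probabilities that the algorithm does not know.

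## 2 More Related Work

Minibatch SAGA has been analyzed by Gazagnadou et al. [2019] and Condat and Richtárik [2022]. Zhu et al. [2026] give a common analysis of SAG and SAGA. Under compression, the counterparts of SAGA and SAG are DIANA [Mishchenko et al., 2019] and EF21 [Richtárik et al., 2021], and EF-BV [Condat et al., 2022] interpolates between them. All these iteration bounds are at least linear in $\kappa$.

Accelerated variance reduction is known for algorithms with additional sequences of points [Nitanda, 2014; Allen-Zhu, 2017; Zhou et al., 2019; Li et al., 2020]. The closest is RGEM [Lan and Zhou, 2018], which extrapolates a gradient table but evaluates each gradient at its own averaged point. We do not improve the gradient complexity of these algorithms. We show that the existing SAG–SAGA iteration already accelerates, and we determine when.

Several ideas below have earlier sources. Le Roux et al. [2012] compare SAG with momentum, and Mitliagkas et al. [2016] relate staleness to momentum. Our threshold $3/2$ corresponds to the critical gradient-correction coefficient $1/2$ in the deterministic analysis of Shi et al. [2022]. Deterministic heavy-ball discretizations are studied further by Pasechnyuk-Vilensky and Takáč [2026]. Subtracting curvature from the conjugate is a device of Taylor et al. [2017]. Our nonquadratic lower bound adapts the robust polygonal cycles of Goujaud et al. [2023].

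Section 3 defines the methods and Section 4 identifies them with SUM. Section 5 states the bounds. All proofs are in the appendices.

## 3 Variance-Reduced Methods and Their Biased Variants

### 3.1 Notations and Setup

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$. Each $f_i$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex. The minimizer is $x_*$, the minimum is $f_*$, and $\kappa=L/\mu$. We write $\mathbb E_k$ for expectation given the history before iteration $k$.

We use the standard fact that a nonnegative $L$-smooth function $\varphi$ satisfies
$$\|\nabla\varphi(x)\|^2\le 2L\varphi(x).\tag{1}$$
It applies to a smooth convex function minus any affine minorant.

### 3.2 Biased Variance-Reduced Methods

Keep a table $y_1^k,\dots,y_n^k$ with mean $m_k$. At iteration $k$, independently draw a uniform subset $S_k$ of size $b$, and set
$$y_i^{k+1}=\begin{cases}\nabla f_i(x_k),&i\in S_k,\\ y_i^k,&i\notin S_k.\end{cases}\tag{2}$$
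Then, with $d_k=m_{k+1}-m_k$, update
$$\text{SVAG:}\qquad x_{k+1}=x_k-\eta\,(m_k+\theta d_k).\tag{3}$$
The name is that of Morin and Giselsson [2022], who take $b=1$. Put $p=b/n$. Then $\theta=1$ is SAG and $\theta=1/p$ is SAGA. We consider $1\le\theta\le1/p$.

Our upper bound allows the more general table update
$$y_i^{k+1}=y_i^k+p\,\mathcal C_i^k\big(\nabla f_i(x_k)-y_i^k\big),\qquad 0<p\le\frac1{1+\omega}.\tag{4}$$
Here the random maps satisfy, for all vectors $a_1,\dots,a_n$,
$$\mathbb E_k\mathcal C_i^k(a_i)=a_i,\qquad \mathbb E_k\|\mathcal C_i^k(a_i)-a_i\|^2\le\omega\|a_i\|^2,$$
$$\mathbb E_k\Big\|\frac1n\sum_i\big(\mathcal C_i^k(a_i)-a_i\big)\Big\|^2\le\frac\nu n\sum_i\|a_i\|^2 .$$
Update (2) is the case $\mathcal C_i^k(a)=\frac nb\mathbf 1\{i\in S_k\}a$, with $\omega=n/b-1$, $\nu=1/b$ and $p=b/n$. Independent unbiased compressors have $\nu=\omega/n$, and (3)–(4) is then the EF-BV iteration.

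## 4 A Unified View of Biased Variance-Reduced Methods

Given stochastic gradients $G_k$, the SUM method of Yan et al. [2018] starts from $q_0=x_0$ and iterates
$$q_{k+1}=x_k-s\alpha G_k,\qquad x_{k+1}=x_k-\alpha G_k+\beta(q_{k+1}-q_k).$$
The values $s=0$, $s=1$ and $s=1/(1-\beta)$ give heavy-ball, Nesterov's method and gradient descent.

From now on let $G_k=m_k+d_k/p$. This is the SAGA estimator, and $\mathbb E_kG_k=\nabla f(x_k)$.

**Proposition 1.** *Suppose $m_0=0$ and $p<1$. Along every sample path, SVAG coincides with SUM for*
$$\beta=1-p,\qquad\alpha=\eta p,\qquad s=(\theta-1)/\beta .$$

So the table mean is already a momentum buffer, and the batch size sets the momentum constant. SAG, the weight $\theta=2-p$, and SAGA correspond to the three values of $s$ above. We keep the notation $\alpha=\eta p$ and $\beta=1-p$.

**Lemma 1.** *For any initial table, define*
$$w_k=-\eta m_k,\qquad z_k=x_k+\big(\tfrac1p-\theta\big)w_k,\qquad v_k=x_k-\big(\theta-\tfrac12\big)w_k .$$
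*Then*
$$w_{k+1}=\beta w_k-\alpha G_k,\qquad x_{k+1}=x_k+\theta w_{k+1}-(\theta-1)w_k,\tag{5}$$
$$z_{k+1}=z_k-\eta G_k,\qquad v_{k+1}=v_k+\tfrac12(w_k+w_{k+1}).\tag{6}$$

**Remark.** The recursions for $z_k$ and $w_k$ are, up to scaling, the two recursions of Yan et al. [2018, Lemma 1]. The sequence $v_k$ explains the threshold. The gradient is queried $\theta-\frac12$ velocity steps ahead of $v_k$. Convexity controls the next value along $v_k$ when this look-ahead is at least one step, that is, when $\theta\ge3/2$.

## 5 Convergence Analysis of SVAG

### 5.1 Main results

Write
$$\varepsilon=\big(\tfrac32-\theta\big)_+,\qquad \psi=\nu+\theta p+\varepsilon^2 .$$

**Theorem 1 (Convergence of SVAG).** *Run (3)–(4) with $1\le\theta\le1/p$ and $0<\eta\le1/(30L\psi)$. For every initial point and table there is a finite $C_0$ such that*
$$\mathbb E\|x_k-x_*\|^2\le C_0\Big(1-\frac1T\Big)^k,\qquad T=\frac6p+\frac2{\eta\mu}.$$
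*For the zero table one may take*
$$C_0=\frac1{p^2}\Big(3\|x_0-x_*\|^2+\frac1{nL^2}\sum_i\|\nabla f_i(x_*)\|^2\Big).$$

**Remark.** The largest step allowed gives $T=6/p+60\kappa\psi$.

(i) Let $n\ge\kappa\ge4$, and use (2) with $\theta=2$ and $b=\lfloor n/\sqrt\kappa\rfloor$. Then $T=O(\sqrt\kappa)$ and $bT=O(n)$. Each constant-factor reduction takes $O(\sqrt\kappa)$ sequential steps and $O(1)$ passes over the data.

(ii) In (4), take $\theta=2$ and $p=\min\{1/(1+\omega),1/(2\sqrt\kappa)\}$. Then $T=O(\omega+\sqrt\kappa+\nu\kappa)$, compared with $O(\omega+\kappa+\nu\kappa)$ for DIANA and SAGA. For independent compressors and $n\ge\kappa$, our bound is $O(\omega+\sqrt\kappa)$.

We next show that the terms in Theorem 1 are necessary for the minibatch method (2)–(3). Fix $n,b,L,\mu$, and let
$$\rho(\eta,\theta)=\sup\ \limsup_{k\to\infty}\big(\mathbb E\|x_k-x_*\|^2\big)^{1/k}.$$
The supremum is over all problems of Section 3.1, initial points and initial tables. Define
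$$T^*(\theta)=\inf_{\eta>0}\frac1{(1-\rho(\eta,\theta))_+},$$
with $1/0=\infty$.

**Theorem 2 (Lower bounds).** *For $b\le n/2$ and $1\le\theta\le n/b$,*
$$T^*(\theta)\ge\max\Big\{\frac nb,\ \frac{\kappa}{8b},\ \frac{\kappa\theta b}{16n}\Big\}.$$
*If also $n\ge2^{10}\kappa^8$, then $T^*(\theta)\ge\kappa\varepsilon^2/2560$. Dimension two suffices.*

**Remark.** Whenever $\theta\ge3/2$ or $n\ge2^{10}\kappa^8$, the two theorems give
$$T^*(\theta)=\Theta\Big(\frac nb+\kappa\Big[\frac1b+\frac{\theta b}n+\big(\tfrac32-\theta\big)_+^2\Big]\Big)$$
with universal constants. Without either condition, they still give $T^*(2)=O(\inf_\theta T^*(\theta))$.

| Weight | Counterpart in SUM | Order of $T^*$ |
|---|---|---|
| $\theta=1$ (SAG) | heavy-ball | $n/b+\kappa$, for large $n$ |
| $\theta=2-b/n$ or $2$ | Nesterov, or nearly so | $n/b+\kappa/b+\kappa b/n$ |
| $\theta=n/b$ (SAGA) | gradient descent | $n/b+\kappa$ |

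At $b=1$ all weights have the same worst-case order. A worst-case single-sample analysis therefore cannot reveal the advantage.

### 5.2 Analysis under Unknown Sampling Probabilities

SAGA's weight is an inverse sampling probability, whereas the weight $2$ involves no probabilities. This matters when the components are clients that participate at unknown rates.

Let $F=f+h$, with $h$ proper, closed and convex. In this subsection only $F$ need be $\mu$-strongly convex, and $x_*$ minimizes $F$. Use (2) with
$$x_{k+1}=\operatorname{prox}_{\eta h}\big(x_k-\eta(2m_{k+1}-m_k)\big).\tag{7}$$
The sets $S_k$ are i.i.d., with $p_i=\Pr(i\in S_k)\in(0,\frac12]$, and satisfy
$$\mathbb E\Big\|\sum_i\big(\mathbf 1\{i\in S_k\}-p_i\big)a_i\Big\|^2\le\sum_ip_i\|a_i\|^2\quad\text{for all }a_1,\dots,a_n.\tag{8}$$
Independent participation and uniform minibatches both satisfy (8). Put $p_{\min}=\min_ip_i$ and $\bar p=\frac1n\sum_ip_i$.

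**Theorem 3.** *Let $x_0\in\operatorname{dom}h$, and let each $y_i^0$ be the slope of an affine minorant of $f_i$. If*
$$\eta L\Big(\frac{14}{np_{\min}}+4\bar p\Big)\le1,$$
*then there is a finite $C_1$ such that*
$$\mathbb EF(x_k)-F(x_*)\le C_1\Big(1-\frac1T\Big)^k,\qquad T=\frac8{p_{\min}}+\frac1{\eta\mu}.$$
*If the $f_i$ are nonnegative, the table starts at zero and $x_0$ minimizes $h$, one may take*
$$C_1=\frac{p_{\min}}{2\eta}\|x_0-x_*\|^2+\frac{24\bar p}{p_{\min}}\max_if_i(x_0).$$

**Remark.** Suppose $n\ge\kappa$ and clients participate independently. Let the server keep each arrival independently with the common probability $\min\{\frac12,(\kappa p_{\min}\bar p)^{-1/2}\}$. Theorem 3, applied to the thinned probabilities, gives
$$T=O\Big(\frac1{p_{\min}}+\sqrt{\frac{\kappa\bar p}{p_{\min}}}\Big).$$
Of the probabilities, only bounds on $p_{\min}$ and $\bar p$ are needed. Running Nesterov's method and waiting for every client at each step instead costs the product $O(\sqrt\kappa\log n/p_{\min})$.

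**More Discussion.** The three terms of $\psi$ have different causes. The term $1/b$ comes from the random time between visits to one component. The term $\theta p$ comes from the direct gradient step, whose size is $\eta\theta p$. Both already appear on quadratics. The term $\varepsilon^2$ reflects cycles on nonquadratic losses. We prove this last term necessary only for large $n$, and we have not optimized the exponent $8$. Its necessity for smaller $n$ remains open, but this does not affect the optimality of $\theta=2$.

## 6 Conclusion

The bias of a gradient table acts as momentum. Viewed through SUM, SAG and SAGA are the heavy-ball and gradient descent ends of a family that also contains Nesterov's method. Doubling SAG's weight on the new gradients attains, up to a constant, the best worst-case rate in the family.

## A Proofs of Lemma 1 and Proposition 1

Since $d_k=p(G_k-m_k)$, we have $w_{k+1}-w_k=-pw_k-\alpha G_k$. Update (3) reads $x_{k+1}-x_k=w_k+\theta(w_{k+1}-w_k)$. This proves (5). The increments of $z_k$ and $v_k$ are then $w_k+\frac1p(w_{k+1}-w_k)$ and $w_k+\frac12(w_{k+1}-w_k)$, which proves (6).

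For Proposition 1, we show by induction that the iterates agree and that $x_k-q_k=(1-sp)w_k$. Both sides of this identity vanish at $k=0$. Using $1+s\beta=\theta$ and $\beta(1-sp)=1-\theta p$, the SUM step is
$$x_{k+1}-x_k=\beta(x_k-q_k)-\theta\alpha G_k=(1-\theta p)w_k-\theta\alpha G_k,$$
which agrees with (5). Moreover,
$$x_{k+1}-q_{k+1}=\beta(x_k-q_k)-(1-sp)\alpha G_k=(1-sp)w_{k+1}.\qquad\blacksquare$$

## B Proof of Theorem 1

We first replace $f$ by a slightly larger function.

**Lemma 2.** *For $0<\sigma\le1/(2L)$ there is a convex function $\tilde f\ge f$ with the following property. For any $x$, put $g=\nabla f(x)$ and $l(u)=f(x)+\langle g,u-x\rangle+\frac\sigma2\|g\|^2$. Then, for all $u$,*
$$l(u)\le\tilde f(u)\le l(u)+L\|u-x+\sigma g\|^2 .$$

*Proof.* The convex conjugate $f^c$ is $1/L$-strongly convex, so $\varphi=f^c-\frac\sigma2\|\cdot\|^2$ is $1/(2L)$-strongly convex. Its conjugate $\tilde f$ is convex and $2L$-smooth. Since $\varphi\le f^c$, we have $\tilde f\ge f$.

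From $x\in\partial f^c(g)$ we get $x-\sigma g\in\partial\varphi(g)$. The tangent plane of $\tilde f$ at $x-\sigma g$ is therefore $\langle g,u\rangle-\varphi(g)=l(u)$. Convexity and smoothness give the two bounds. ∎

Set
$$A=\max\{1,\theta-\tfrac12\},\qquad\sigma=\frac{A\eta p}2,\qquad c=\frac2p-\frac1{2-p}.$$
Then $1\le A\le\theta\le1/p\le c\le2/p$, $\ A-(\theta-\frac12)=\varepsilon$, and $\sigma L\le1/60$. Take $\tilde f$ from Lemma 2 and define
$$Z_k=\frac{\|z_k-x_*\|^2}{2\eta},\qquad K_k=\frac{\|w_k\|^2}{2\eta p^2},\qquad\Gamma_k=\tilde f(v_k)-f_*,$$
$$Y_k=\frac1n\sum_i\|y_i^k-\nabla f_i(x_*)\|^2,\qquad U_k=\frac{5\eta\nu}pY_k .$$
The potential is $V_k=Z_k+K_k+c\,\Gamma_k+U_k$. All four terms are nonnegative.

Fix $k$. Write $g=\nabla f(x_k)$, $w=w_k$, $\xi=G_k-g$ and $N=\mathbb E_k\|\xi\|^2$. Let $l$ be the affine function of Lemma 2 at $x_k$, and put
$$B=f_*-f(x_k)-\langle g,x_*-x_k\rangle\ge0,\qquad D=\tilde f(v_k)-l(v_k)\ge0 .$$
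Applying (1) at $x_*$ to each $f_i$ minus its tangent at $x_k$ gives
$$\|g\|^2\le\frac1n\sum_i\|\nabla f_i(x_k)-\nabla f_i(x_*)\|^2\le2LB.\tag{9}$$

**Step 1: the virtual iterate.** By (9), $l(x_*)=f_*-B+\frac\sigma2\|g\|^2\le f_*-B/2$. Hence
$$-\langle g,v_k-x_*\rangle=l(x_*)-l(v_k)\le-B/2-\Gamma_k+D .$$
Since $z_k=v_k+(\frac1p-\frac12)w$, equation (6) gives
$$\mathbb E_kZ_{k+1}-Z_k\le-\frac B2-\Gamma_k+D-\Big(\frac1p-\frac12\Big)\langle g,w\rangle+\frac\eta2(\|g\|^2+N).\tag{10}$$

**Step 2: the velocity.** By (5) and $1-\beta^2\ge p$,
$$\mathbb E_kK_{k+1}-K_k\le-pK_k-\Big(\frac1p-1\Big)\langle g,w\rangle+\frac\eta2(\|g\|^2+N).\tag{11}$$

**Step 3: the function value.** By (5) and (6), $v_{k+1}-v_k=(1-\frac p2)w-\frac{\eta p}2G_k$. Let $u=v_k+A(v_{k+1}-v_k)$. The choice of $\sigma$ cancels the term in $g$:
$$u-x_k+\sigma g=\big(\varepsilon-\tfrac{Ap}2\big)w-\sigma\xi .$$
Since $A\ge1$, convexity gives $\tilde f(v_{k+1})-\tilde f(v_k)\le(\tilde f(u)-\tilde f(v_k))/A$. Bounding $\tilde f(u)$ by Lemma 2 yields
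$$\mathbb E_k\Gamma_{k+1}-\Gamma_k\le\Big(1-\frac p2\Big)\langle g,w\rangle-\frac{\eta p}2\|g\|^2-\frac DA+\frac LA\Big[\Big(\varepsilon-\frac{Ap}2\Big)^2\|w\|^2+\sigma^2N\Big].\tag{12}$$

**Step 4: the table.** This step is standard for SAGA and DIANA. Let $a=y_i^k-\nabla f_i(x_*)$ and $a'=\nabla f_i(x_k)-\nabla f_i(x_*)$. Since $p^2\omega\le p(1-p)$,
$$\mathbb E_k\|y_i^{k+1}-\nabla f_i(x_*)\|^2\le\|(1-p)a+pa'\|^2+p^2\omega\|a'-a\|^2\le(1-p)\|a\|^2+p\|a'\|^2 .$$
Together with (9) and the definition of $\nu$, this gives
$$\mathbb E_kU_{k+1}-U_k\le10\eta\nu LB-pU_k,\qquad N\le2\nu(2LB+Y_k).\tag{13}$$

**Step 5: summation.** Add (10), (11) and $c$ times (12).

- The terms in $\langle g,w\rangle$ cancel, because $c(1-p/2)=2/p-3/2$.
- The coefficient of $D$ is $1-c/A\le0$.
- The coefficient of $\|g\|^2$ is $\eta(1-cp/2)\le\eta p/2$. By (9), this contributes at most $\eta pLB$.
- The term in $\|w\|^2$ from (12) is at most $4\eta L(\varepsilon^2+\theta p^2/4)\,pK_k\le pK_k/2$.
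- The coefficient of $N$ is at most $\eta(1+\sigma L)\le5\eta/4$. By (13), this contributes at most $5\eta\nu LB+pU_k/2$.

Now add the first inequality of (13). The total coefficient of $B$ is at most $-\frac12+\eta L(p+15\nu)\le0$. Therefore
$$\mathbb E_kV_{k+1}\le V_k-\Gamma_k-\frac p2(K_k+U_k).$$

Since $\tilde f\ge f$, we have $\Gamma_k\ge\frac\mu2\|v_k-x_*\|^2$, and so $Z_k\le2\Gamma_k/(\eta\mu)+2K_k$. It follows that
$$V_k\le\Big(\frac2{\eta\mu}+\frac2p\Big)\Gamma_k+3(K_k+U_k)\le T\Big[\Gamma_k+\frac p2(K_k+U_k)\Big].$$
Thus $\mathbb EV_k\le(1-1/T)^kV_0$. Also
$$\|x_k-x_*\|^2\le2\|z_k-x_*\|^2+2\|w_k\|^2/p^2\le4\eta V_k,$$
so $C_0=4\eta V_0$ works.

For the zero table, $w_0=0$ and $z_0=v_0=x_0$. Lemma 2 at $x_*$ gives $\Gamma_0\le L\|x_0-x_*\|^2$. Hence
$$4\eta V_0\le\Big(2+\frac{8\eta L}p\Big)\|x_0-x_*\|^2+\frac{20\eta^2\nu}pY_0 .$$
The stated constant follows from $\eta Lp\le1/30$ and $\eta L\nu\le1/30$. ∎

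## C Proof of Theorem 2

Throughout, $p\le1/2$ and $\rho=\rho(\eta,\theta)$. Identify $\mathbb R^2$ with $\mathbb C$. For $\lambda\in\mathbb C$ let
$$\chi_\lambda(r)=(r-1)(r-\beta)+\alpha\lambda(\theta r-\theta+1).$$
If $r\ne\beta$ is a root, then
$$x_k=r^k,\qquad w_k=-\frac{\alpha\lambda}{r-\beta}\,r^k\tag{14}$$
solves (5) with $G_k=\lambda x_k$. We also record that
$$\chi_\mu(1-u)=u^2-\Sigma u+\alpha\mu,\qquad\Sigma=p+\alpha\mu\theta.\tag{15}$$
The proof rests on two lemmas.

**Lemma 3.**

1. *$\rho\ge1-p$.*
2. *$\rho\ge1-4\eta\mu$.*
3. *If $\eta L\theta p>4$, then $\rho\ge1$.*
4. *If $\kappa\ge n$ and $\eta L>2b$, then $\rho\ge1$.*

*Proof.* (1) On $\mathbb R$, take $f_1=\frac\mu2(x-n)^2$ and $f_i=\frac\mu2x^2$ for $i>1$, so that $x_*=1$. Start at $x_0=0$ with the zero table. The iterate stays at $0$ until index $1$ is drawn, so $\mathbb E|x_k-x_*|^2\ge(1-p)^k$.

For (2) and (3), take all $f_i=\frac\lambda2|x|^2$ with $\lambda\in\{\mu,L\}$. The expectations obey (5) with $G_k=\lambda x_k$. By (14) and Jensen's inequality, $\rho\ge|r|^2$ for each root $r\ne\beta$ of $\chi_\lambda$. By (1), this also holds for $r=\beta$.

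(2) We may assume $\eta\mu<1/4$. If the roots of (15) are real, they are positive, and the smaller is at most $2\alpha\mu/\Sigma\le2\eta\mu$. Thus $\rho\ge(1-2\eta\mu)^2$. Otherwise $\Sigma^2<4\alpha\mu$, so $\Sigma<4\eta\mu$ and $|r|^2=1-\Sigma+\alpha\mu\ge1-4\eta\mu$.

(3) We have $\chi_L(-1)=2(1+\beta)-\alpha L(2\theta-1)<0$, so there is a root below $-1$.

(4) On $\mathbb R$, take $f_1=\frac L2x^2$ and all other components zero. Then $f$ is $L/n$-strongly convex, and $L/n\ge\mu$. Start at $x_0=1$ with the zero table. Let $k_1<k_2<\cdots$ be the iterations that draw index $1$, and put $X_j=x_{k_j}$. Then $X_1=1$ and
$$X_{j+1}=x_{k_j+1}-(k_{j+1}-k_j-1)\frac{\eta L}nX_j .$$
The gap $k_{j+1}-k_j$ is independent of the history through iteration $k_j$, and has variance $(1-p)/p^2$. Therefore
$$\mathbb EX_{j+1}^2\ge(1-p)(\eta L/b)^2\,\mathbb EX_j^2\ge2\,\mathbb EX_j^2 .$$
Since $S_k$ is independent of $x_k$, we get $p\sum_k\mathbb Ex_k^2=\sum_j\mathbb EX_j^2=\infty$. Hence $\rho\ge1$. ∎

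**Lemma 4.** *Suppose that*
$$\kappa\varepsilon^2\ge2560,\quad\eta L\varepsilon^2\ge320,\quad\alpha L\theta\le4,\quad p\ge1/\kappa,\quad b\ge2^{10}\kappa^7 .$$
*Then $\rho\ge1-1/\kappa$.*

*Proof.* Here $0<\varepsilon\le\frac12$ and $2\theta-1=2-2\varepsilon$.

**Step 1: a cycle.** The numbers $\tan(\pi/J)$, for integers $J\ge4$, decrease from $1$ to $0$ with consecutive ratios at most $2$. Since $\alpha\varepsilon L/40<1$, we can choose $J$ so that $t=\tan(\pi/J)$ satisfies
$$\frac{\alpha\varepsilon L}{160}\le t^2\le\frac{\alpha\varepsilon L}{40}.$$
In particular $t\le1$ and $p\le\varepsilon t^2/2$. Let $\zeta=e^{2\pi\mathrm i/J}=(1+\mathrm it)/(1-\mathrm it)$. Solving $\chi_\gamma(\zeta)=0$ for $\gamma$ gives
$$\gamma=\frac{2t}\alpha\cdot\frac{(2-p)t-\mathrm ip}{(1-\mathrm it)\big(1+\mathrm i(2-2\varepsilon)t\big)} .$$
In the second fraction, the numerator has modulus in $[\frac32t,\frac94t]$ and the denominator has modulus in $[1,\sqrt{10}]$. So $t^2/(2\alpha)\le|\gamma|\le5t^2/\alpha$, and
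$$\frac{8\mu}\varepsilon\le\frac{\varepsilon L}{320}\le|\gamma|\le\frac{\varepsilon L}8.\tag{16}$$
Moreover, $-\arg\gamma$ is a sum of two angles in $[0,\pi/4]$, with tangents at most $p/t\le\varepsilon t/2$ and $(1-2\varepsilon)t$. The addition formula gives
$$\frac{|\operatorname{Im}\gamma|}{\operatorname{Re}\gamma}\le\frac{(1-3\varepsilon/2)\,t}{1-\varepsilon/2}\le(1-\varepsilon)t,\qquad\operatorname{Re}\gamma\ge\frac{|\gamma|}{\sqrt2}.\tag{17}$$

**Step 2: a convex function that supports the cycle.** Put $q=\gamma-\mu$. Since $\mu\le\operatorname{Re}\gamma$, we have $|q|\le|\gamma|$. Let $P$ be the regular polygon with vertices $q\zeta^j$, and take every component equal to
$$f(x)=\frac\mu2|x|^2+\max_{y\in P}\Big\{\langle y,x\rangle-\frac{|y|^2}L\Big\}.$$
Its gradient is $\mu x+\operatorname{Proj}_P(Lx/2)$. So $f$ is $\mu$-strongly convex and $L$-smooth, with minimizer $0$.

The projection at $x=1+e$ equals $q$ exactly when
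$$\Big\langle1+e-\frac{2q}L,\ q(1-\zeta^{\pm1})\Big\rangle\ge0$$
for both signs. After division by $2\sin^2(\pi/J)$, a sufficient condition is
$$\operatorname{Re}q-\frac{|\operatorname{Im}q|}t-\frac{2|q|^2}L\ge\frac{|q||e|}{\sin(\pi/J)} .$$
By (16) and (17), the left side is at least $\varepsilon|\gamma|(\frac1{\sqrt2}-\frac18-\frac14)\ge\varepsilon|\gamma|/4$. The condition therefore holds for $|e|\le\varepsilon t/6$. Also $\varepsilon t/6\ge\sqrt{2p\varepsilon}/6\ge1/\kappa$. By rotational symmetry,
$$\nabla f(\zeta^j+e)=\gamma\zeta^j+\mu e\qquad\text{for all }j\text{ and }|e|\le1/\kappa.\tag{18}$$

**Step 3: sampling noise.** Start from $x_0=1$ and $y_i^0=p\gamma/(\zeta-\beta)$. This is the initial state of (14) with $r=\zeta$ and $\lambda=\gamma$, and $|y_i^0|\le|\gamma|$. Since the components are equal,
$$G_k=\nabla f(x_k)+\xi_k,\qquad\xi_k=m_k-\frac1b\sum_{i\in S_k}y_i^k .$$

Let $e_k=x_k-\zeta^k$, and suppose $|e_j|\le1/\kappa$ for $j\le k$. By (5) and (18), $e_{k+1}$ is a convolution of $\xi_0,\dots,\xi_k$ with the kernel whose generating function is
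$$-\frac{\alpha z\,(\theta-(\theta-1)z)}{(1-r_1z)(1-r_2z)},$$
where $r_1,r_2$ are the roots of $\chi_\mu$.

In (15), $\Sigma\le\frac12+\frac4\kappa\le1$. If the roots are real, then $(1-|r_1|)(1-|r_2|)=\alpha\mu$. Otherwise $|r_1|^2=|r_2|^2\le1-p$, and this product is at least $p^2/4$. The kernel therefore has $\ell_1$ norm at most
$$2\alpha\max\Big\{\frac1{\alpha\mu},\frac4{p^2}\Big\}\le\frac{32\kappa^2}L .$$

Put $\delta=L/(32\kappa^3)$, and let $\mathcal E_k$ be the event that $|\xi_j|\le\delta$ for all $j<k$. By induction, on $\mathcal E_k$ we have $|e_j|\le1/\kappa$ for $j\le k$. By (16) and (18), all table entries then have modulus at most $L$. So $\mathbb E_k|\xi_k|^2\le L^2/b$ on $\mathcal E_k$, and Chebyshev's inequality gives
$$\Pr(\mathcal E_{k+1}\mid\mathcal E_k)\ge1-\frac{2^{10}\kappa^6}b\ge1-\frac1\kappa .$$
Thus $\mathbb E|x_k|^2\ge\frac14(1-1/\kappa)^k$. ∎

**Proof of Theorem 2.** Fix $\eta$ with $\rho<1$, and put $\tau=1/(1-\rho)$. Lemma 3 gives $\tau\ge1/p$, $\ \tau\ge1/(4\eta\mu)$ and $\eta L\theta p\le4$. Hence $\tau\ge\kappa\theta p/16$.

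If $\kappa\ge n$, Lemma 3 also gives $\eta L\le2b$, so $\tau\ge\kappa/(8b)$. If $\kappa<n$, the same bound follows from $\tau\ge n/b$.

Now let $n\ge2^{10}\kappa^8$. If $\kappa\varepsilon^2<2560$ or $p<1/\kappa$, then $\tau\ge1/p\ge\kappa\varepsilon^2/2560$. If $\eta L\varepsilon^2<320$, then $\tau\ge1/(4\eta\mu)\ge\kappa\varepsilon^2/1280$. In the remaining case $b=pn\ge2^{10}\kappa^7$, and Lemma 4 gives $\tau\ge\kappa$. ∎

## D Proof of Theorem 3

The notation here is local to this appendix. Put
$$\gamma=p_{\min},\qquad\lambda=L/n,\qquad A=\eta\lambda/\gamma,\qquad B=\eta\lambda\sum_ip_i .$$
The step-size condition is $14A+4B\le1$.

Let $\ell_i^k$ be the tangent plane of $f_i$ at the point where $y_i^k$ was computed, or the initial minorant if $i$ has not yet been drawn. The mean $\ell^k$ of these affine functions has slope $m_k$. Define
$$\Phi_i^k=\frac{f_i(x_k)-\ell_i^k(x_k)}n,\qquad e_i^k=\frac{\nabla f_i(x_k)-y_i^k}n,\qquad r_k=\sum_ip_ie_i^k .$$
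Then $d_k=\sum_{i\in S_k}e_i^k$ and $\mathbb E_kd_k=r_k$. By (1), $\|e_i^k\|^2\le2\lambda\Phi_i^k$.

Write (7) as
$$\Delta_{k+1}:=x_{k+1}-x_k=-\eta(m_{k+1}+d_k+u_{k+1}),\qquad u_{k+1}\in\partial h(x_{k+1}).$$
The velocity of Lemma 1 becomes
$$w_{k+1}=-\eta(m_{k+1}+u_{k+1})=\Delta_{k+1}+\eta d_k .$$
We track the following expectations:
$$X_k=\frac{\mathbb E\|x_k-x_*\|^2}{2\eta},\qquad W_k=\frac{\mathbb E\|w_k\|^2}{2\eta},\qquad D_k=\frac\eta2\mathbb E\|d_k\|^2,$$
$$P_k^{(j)}=\sum_ip_i^j\,\mathbb E\Phi_i^k,\qquad R_k=\mathbb EF(x_k)-F(x_*),\qquad M_k=R_k-P_k^{(0)} .$$
Thus $M_k=\mathbb E(\ell^k+h)(x_k)-F(x_*)$, and $\gamma P_k^{(j)}\le P_k^{(j+1)}\le P_k^{(j)}$. By (8) and Cauchy–Schwarz,
$$\frac\eta2\mathbb E\|d_k-r_k\|^2\le AP_k^{(2)},\qquad D_k\le AP_k^{(2)}+BP_k^{(1)}\le P_k^{(1)}.\tag{19}$$

**Step 1: distance and model value.** The model changes by
$$(\ell^{k+1}-\ell^k)(x)=\sum_{i\in S_k}\Phi_i^k+\langle d_k,x-x_k\rangle.\tag{20}$$
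The affine function $\hat\ell=2\ell^{k+1}-\ell^k$ has slope $m_{k+1}+d_k$. Expanding the square and using $u_{k+1}\in\partial h(x_{k+1})$ gives
$$X_{k+1}-X_k\le\mathbb E\Big[(\hat\ell+h)(x_*)-(\hat\ell+h)(x_{k+1})-\frac{\|\Delta_{k+1}\|^2}{2\eta}\Big].$$
Since $2p_i\le1$, the $i$th term of $\mathbb E_k\hat\ell$ is a convex combination of two minorants of $f_i$. So $\mathbb E\hat\ell(x_*)\le f(x_*)$. By (20), Young's inequality and (19),
$$X_{k+1}-X_k\le-M_{k+1}-P_k^{(1)}+D_k\le-M_{k+1}.\tag{21}$$
Similarly, (20) at $x_k$ and convexity of $h$ give
$$M_{k+1}-M_k\le P_k^{(1)}-\frac1\eta\mathbb E\langle w_{k+1},w_{k+1}-\eta d_k\rangle\le2P_k^{(1)}-W_{k+1}.\tag{22}$$

**Step 2: energy.** Let $k\ge1$ and $a=u_{k+1}-u_k$. Then $w_k-\eta d_k=w_{k+1}+\eta a$. Monotonicity of $\partial h$ gives $\langle a,\Delta_{k+1}\rangle\ge0$, and therefore
$$\|w_k-\eta d_k\|^2\ge\|w_{k+1}\|^2+2\eta^2\langle d_k,a\rangle+\eta^2\|a\|^2\ge\|w_{k+1}\|^2-\eta^2\|d_k\|^2.\tag{23}$$
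Put $Q_k=\frac\eta2\mathbb E\|d_k-d_{k-1}\|^2$. Substituting $w_k=\Delta_k+\eta d_{k-1}$ in the cross term gives
$$W_{k+1}\le W_k-\mathbb E\langle r_k,\Delta_k\rangle+Q_k+D_k-D_{k-1}.\tag{24}$$

Next define
$$c_i=\frac{f_i(x_{k-1})-f_i(x_k)+\langle\nabla f_i(x_k),\Delta_k\rangle}n,\qquad\delta_i=\frac{\nabla f_i(x_k)-\nabla f_i(x_{k-1})}n,$$
and let $I_i=\mathbf 1\{i\in S_{k-1}\}$ and $C=\sum_ip_i\mathbb Ec_i$. By (1), $\|\delta_i\|^2\le2\lambda c_i$. Comparing the values of $(f_i-\ell_i^k)/n$ at $x_{k-1}$ and $x_k$ shows that
$$\Phi_i^k=(1-I_i)\Phi_i^{k-1}+\langle e_i^k,\Delta_k\rangle-c_i .$$
Consequently,
$$P_k^{(1)}=P_{k-1}^{(1)}-P_{k-1}^{(2)}+\mathbb E\langle r_k,\Delta_k\rangle-C.\tag{25}$$

It remains to bound $Q_k$. Since $e_i^k=\delta_i+(1-I_i)e_i^{k-1}$,
$$r_k-d_{k-1}=\sum_ip_i\delta_i-\Big[\sum_ip_i^2e_i^{k-1}+\sum_i(1+p_i)(I_i-p_i)e_i^{k-1}\Big].$$
By Cauchy–Schwarz, $\eta/2$ times the mean square of the first sum is at most $BC$. The two sums in brackets are orthogonal in expectation. By Cauchy–Schwarz and (8), $\eta/2$ times the mean square of the bracket is at most $(B+3A)P_{k-1}^{(2)}$. Finally, $d_k-r_k$ is orthogonal in expectation to $r_k-d_{k-1}$. With (19),
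$$Q_k\le AP_k^{(2)}+2BC+(2B+6A)P_{k-1}^{(2)}.\tag{26}$$

For $k\ge0$, set $H_k=W_{k+1}+P_k^{(1)}-D_k-AP_k^{(2)}$. Add (24) and (25), and use (26) with $7A+2B\le\frac12$. This gives the first inequality below, and (19) gives the other two:
$$H_{k+1}\le H_k-\tfrac12P_k^{(2)},\qquad\tfrac12P_k^{(1)}\le H_k\le W_{k+1}+P_k^{(1)}.\tag{27}$$

**Step 3: contraction.** Let
$$V_k=X_k+\Big(1+\frac1\gamma\Big)M_k+\frac8{\gamma^2}H_k .$$
By (21), (22) and (27),
$$V_{k+1}-V_k\le-M_k+\frac{2P_k^{(1)}-W_{k+1}}\gamma-\frac{4P_k^{(2)}}{\gamma^2}\le-R_k-\frac{W_{k+1}+P_k^{(1)}}\gamma\le-R_k-\frac{H_k}\gamma .$$
Strong convexity gives $X_k\le R_k/(\eta\mu)$, and $M_k\le R_k$. So $V_k\le T(R_k+H_k/\gamma)$, and $V_{k+1}\le(1-1/T)V_k$.

Also $(1+1/\gamma)P_k^{(0)}\le2P_k^{(1)}/\gamma^2\le4H_k/\gamma^2$, so $V_k\ge R_k/\gamma$. The theorem follows with $C_1=\gamma V_0$.

For the explicit constant, take $\ell_i^0=0$ and $u_0=0\in\partial h(x_0)$. Then $M_0\le0$ and $w_0=0$. Inequality (23) now also holds at $k=0$, and gives $W_1\le2D_0\le2P_0^{(1)}$. Hence $H_0\le3P_0^{(1)}\le3\bar p\max_if_i(x_0)$, which yields the stated value of $C_1$. ∎
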